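# Communication-Free Frequency Control with Inverter and Line Limits in Lossy Meshed Fixed-Voltage Networks under a Local Reserve Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal frequency controllers for inverter-based grids typically limit setpoints rather than delivered power. They meet line limits only in steady state, using communication and a linearized network. This paper gives a controller for grid-forming (GFM) and grid-following (GFL) droop inverters that uses only measurements at its own bus. The network may be meshed and lossy, with AC active power flows. We assume an inverter at every bus, fixed voltage magnitudes, sufficiently fast GFM power filters, and a local reserve condition: each bus can curtail or absorb enough to hold any one of its lines at its limit. We prove three results. i) From every initial state, nominal frequency is restored if and only if some operating point satisfies all inverter and line limits, and the system then converges to such a point. ii) The largest marginal cost at that point exceeds that of any strictly feasible point by at most a tunable amount. iii) Suppose loads and limits move at a bounded rate and stay feasible. With a leak term, sufficient gain and a start at equilibrium, all limits then hold within a prescribed tolerance at all times, and the frequency deviation has the best possible worst-case order. The controller does not itself minimize total cost, but it follows any schedule that converges to a feasible dispatch.

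**Index Terms.** Secondary frequency control, grid-forming inverter, grid-following inverter, line thermal limits, decentralized control, monotone systems.

## I. Introduction

Inverter-based resources (IBRs) respond much faster than synchronous generators, but they tolerate almost no overload, and their available power changes with the weather. A frequency controller for an IBR-dominated grid must therefore balance the system while keeping every inverter and line within its limits. With many small units, it should also depend as little as possible on communication.

Primal-dual controllers combine frequency restoration with economic dispatch and line limits [1], [2]. Wang and Chen [3] developed this approach for a mix of GFM and GFL inverters with time-varying capacities. Their design uses DC power flow and projects the setpoints onto the capacity limits. It enforces line limits in steady state through messages between neighbors, and their simulations show a transient overload. Their fully local variant gives up the line limits.

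Among communication-free methods, decentralized integral control converges globally on lossless networks when actuation is unlimited [4], [5], and low gain makes it nearly economic [6]. Power-limiting droop control acts on the delivered power [7]. Iraniparast and Groß [8] prove its semi-global exponential stability for linear lossless networks, and name line limits as a topic for future work. Table I compares these methods with ours.

**Table I. Comparison of frequency controllers.**

| Method | Network | Inverter limits | Line limits | Communication |
|---|---|---|---|---|
| Distributed law of [3] | DC | setpoints | steady state | neighbors |
| Local law of [3] | DC | setpoints | no | none |
| Integral control [4], [5] | lossless AC | no | no | none |
| Power-limiting droop [8] | DC | delivered power, steady state | no | none |
| This paper* | lossy AC | delivered power, at all times† | at all times† | none |

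\*Fixed voltages and Assumptions 1–2. †Within a tolerance, under the conditions of Theorem 2 or 3.

Line limits are difficult for two reasons. First, curtailing one bus of a meshed network diverts power onto other lines. Uncoordinated curtailments might therefore create a shortage that a central operator could have avoided. Second, deciding whether a feasible AC operating point exists is strongly NP-hard, even without losses and with fixed voltages [9]. Convex relaxations become exact when buses can absorb unlimited power, but the classical results need a tree or phase shifters [10], [11].

We show that one inequality at each bus and line removes both difficulties. For fixed voltages, an inverter at every bus, and Assumptions 1–2 below, the contributions are as follows.

1) A fully local law restores frequency and meets all limits from every initial state, whenever this is possible at all. If the limits are slightly infeasible, it attains the least possible violation. It also nearly minimizes the largest marginal cost over strictly feasible points (Theorem 1).

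2) For feasible data that vary at a bounded rate, a leak term gives explicit bounds on frequency and violation at every instant. The constants contain no eigenvalue or bus count (Theorem 2). The frequency bound is sharp in the worst case up to a constant factor (Proposition 1).

3) For constant data, the same projection keeps violations small under arbitrary bounded commands, and it converges to any feasible scheduled dispatch (Theorem 3).

The proofs use order preservation rather than convexity or passivity, and the tools are classical. Monotonicity of AC flows in the angles underlies the uniqueness results of [12], [13]. Fixed points between ordered sub- and supersolutions are standard for Z-functions [14]. The ordering of overdamped second-order systems follows [15], and Theorem 4(b) adapts the argument of [16], [17]. The limiter resembles a barrier-function filter [18]. To our knowledge, the new step is to include line limits and two-sided inverter limits in a single order-preserving law whose equilibria are feasible.

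## II. Dynamic Models and Problem Formulation

### A. Dynamic Models of Inverters and Power Network

Consider a connected graph with $n$ buses, $\mathcal N=\mathcal N_{\rm M}\cup\mathcal N_{\rm L}$, carrying GFM and GFL inverters respectively. We write $ij$ for an ordered pair of adjacent buses, $\|\cdot\|$ for the maximum norm, and $\operatorname{osc}x=\max_i x_i-\min_i x_i$. Vector inequalities are componentwise. The inverter models are those of [3]:

$$
\begin{aligned}
\tfrac{k_i}{\beta_i}\dot\omega_i&=-k_i\omega_i+P_i^{\rm r}-P_i, && i\in\mathcal N_{\rm M},\\
0&=-k_i\omega_i+P_i^{\rm r}-P_i, && i\in\mathcal N_{\rm L},\\
\dot\theta_i&=\omega_i,\qquad P_i=P_i^{\rm d}+\sum_jP_{ij}, && i\in\mathcal N.
\end{aligned}\tag{1}
$$

Here $\omega_i$ is the frequency deviation, $P_i^{\rm r}$ the setpoint, $P_i$ the delivered power and $P_i^{\rm d}$ the load. The droop coefficient $k_i$ and the filter cut-off $\beta_i$ are positive.

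A line with admittance $G_{ij}-\mathrm jB_{ij}$, where $G_{ij}\ge0$ and $B_{ij}>0$, carries $P_{ij}=p_{ij}(\theta_i-\theta_j)$, with

$$
p_{ij}(x)=G_{ij}V_i^2-V_iV_j\,(G_{ij}\cos x-B_{ij}\sin x).\tag{2}
$$

Fix $\hat\gamma_{ij}=\hat\gamma_{ji}\in(0,\pi/2)$ with $G_{ij}\tan\hat\gamma_{ij}<B_{ij}$. Let $f_{ij}$ equal $p_{ij}$ on $[-\hat\gamma_{ij},\hat\gamma_{ij}]$ and continue along its tangent lines outside. Then:

- **(F1)** The slope of $f_{ij}$ lies between a positive constant and $b_{ij}:=V_iV_j(G_{ij}^2+B_{ij}^2)^{1/2}$.
- **(F2)** The loss $f_{ij}(x)+f_{ji}(-x)$ is nondecreasing for $x\ge0$.

The theorems use only these properties, so they also cover DC power flow. Define

$$
F_{ij}=f_{ij}(\theta_i-\theta_j),\qquad F_i=P_i^{\rm d}+\sum_jF_{ij},\qquad b_i=\sum_jb_{ij}.
$$

When all line angles are within $\hat\gamma_{ij}$, $F_{ij}$ and $F_i$ are the measured powers $P_{ij}$ and $P_i$.

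*Remark 1.* Outside that range, bus $i$ computes $F_{ij}$ and $F_i=P_i+\sum_j(F_{ij}-P_{ij})$ from the angles across its own lines. These follow from its terminal phasors and the line impedances, provided it counts full turns. Accordingly, $\theta$ ranges over $\mathbb R^n$, as in [9]. Operating points that wind around a cycle are not considered. □

### B. Secure Frequency Control Problem

A state $\theta$ is **secure** if

$$
\underline P_i\le P_i\le\overline P_i\quad\text{for all }i,\qquad
|\theta_i-\theta_j|\le\gamma_{ij}\quad\text{for all }ij,\tag{3}
$$

where $0<\gamma_{ij}=\gamma_{ji}<\hat\gamma_{ij}$ and the power limits are finite with $\underline P_i\le\overline P_i$. With fixed voltages, a thermal current limit is an angle limit of this form.

Put $\overline P_{ij}=p_{ij}(\gamma_{ij})$. The **violation** of a state is

$$
\Delta(\theta)=\max_{ij}\max\{0,\ F_i-\overline P_i,\ \underline P_i-F_i,\ F_{ij}-\overline P_{ij}\}.\tag{4}
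$$

It vanishes exactly at secure states. It is invariant under common shifts of $\theta$, and its sublevel sets have bounded angle differences. Hence $\delta^*:=\min_\theta\Delta(\theta)$ is attained.

Each cost $c_i:\mathbb R\to\mathbb R$ is continuously differentiable and $m_i$-strongly convex. Thus $\phi_i=(c_i')^{-1}$ is increasing, onto and $1/m_i$-Lipschitz. We measure the economy of a secure state by the marginal cost of its most expensive dispatched unit,

$$
\pi(\theta)=\max\{c_i'(P_i):P_i>\underline P_i\},
$$

with $\max\emptyset=-\infty$. The goal is to reach $\omega=0$ at a secure state with small $\pi$. The constraints (3) are in general nonconvex.

**Assumption 1 (local reserve).** There is $r>0$ such that every $ij$ satisfies $\overline P_{ij}+r\le p_{ij}(\hat\gamma_{ij})$ and

$$
\underline P_i\le P_i^{\rm d}+\overline P_{ij}+\sum_{k\ne j}\big(p_{ik}(-\gamma_{ik})-r\big),\tag{5}
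$$

where the sum runs over the other neighbors of $i$.

The first inequality ensures that $F$ equals the physical power whenever $\Delta\le r$.

*Remark 2.* Condition (5) says that bus $i$ can hold line $ij$ at its limit even when all its other lines import at theirs. At a leaf, it is necessary for feasibility. At a bus with two identical lines and equal voltages, it holds for some $r>0$ as soon as $\underline P_i<P_i^{\rm d}$. With three identical lines, the bus must be able to absorb about one line rating, through its load or by charging. The condition is therefore a real restriction at junctions. Proposition 2 shows that it cannot simply be dropped. □

## III. Fully Local Control Algorithm Design

### A. Projection onto a Locally Measured Interval

Fix a gain $g>0$. Bus $i$ forms the interval $[\ell_i,h_i]$, where

$$
\ell_i=g(\underline P_i-F_i),\qquad
h_i=\max\Big\{\ell_i,\ g(\overline P_i-F_i)\wedge g\min_j(\overline P_{ij}-F_{ij})\Big\}\tag{6}
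$$

and $\wedge$ denotes the minimum. Thus each line is watched by its sending end, and the inverter's lower limit has priority.

The bus also integrates its frequency. The integrator state is $\vartheta_i=\theta_i-\theta_i^0$, where the constant vector $\theta^0$ is arbitrary. Given a requested frequency $a_i$ and a leak $\kappa\ge0$, the bus applies

$$
v_i=\operatorname{Proj}_{[\ell_i,h_i]}(a_i)-\kappa\vartheta_i,\qquad P_i^{\rm r}=P_i+k_iv_i.\tag{7}
$$

Substituting into (1) gives

$$
\dot\theta_i=v_i\quad(i\in\mathcal N_{\rm L}),\qquad
\dot\theta_i=\omega_i,\ \ \dot\omega_i=\beta_i(v_i-\omega_i)\quad(i\in\mathcal N_{\rm M}).\tag{8}
$$

The violation that the controllers respond to is

$$
E(\theta)=\tfrac1g\max_i\max\{0,\ell_i,-h_i\}.
$$

Expanding (6) shows that $E$ is (4) with the line term replaced by $\min\{F_{ij}-\overline P_{ij},\,F_i-\underline P_i\}$. Since $v_i+\kappa\vartheta_i\in[\ell_i,h_i]$,

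$$
E\le\Delta,\qquad gE\le\|v+\kappa\vartheta\|.\tag{9}
$$

The following lemma is proved in Appendix A.

**Lemma 1.** Under Assumption 1, $E(\theta)\le r$ implies $\Delta(\theta)=E(\theta)$.

### B. Fully Local Secondary Frequency Control

For $\alpha>0$, bus $i$ treats $-\alpha\vartheta_i$ as a price and requests

$$
a_i=g\big(\phi_i(-\alpha\vartheta_i)-F_i\big).\tag{10}
$$

> **Algorithm 1** (each bus, in parallel)
> 1. Measure $\omega_i$, $P_i$ and the incident lines. Update $\dot\vartheta_i=\omega_i$.
> 2. Compute the interval (6) and the request (10).
> 3. Apply the setpoint (7).

**Assumption 2 (filter speed).** With $\Lambda_i:=g(b_i+\alpha/m_i)+\kappa$, every GFM bus satisfies $\beta_i\ge4\Lambda_i$.

**Theorem 1.** Let Assumptions 1–2 hold, let the data be constant, and let $\kappa=0$. From every initial state, Algorithm 1 has the following properties.

(a) $\omega(t)\to0$ if and only if a secure state exists. In that case $\theta(t)$ converges to a secure state $\theta^\infty$.

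(b) If $\delta^*<r$, then $\Delta(\theta(t))\to\delta^*$ and $\limsup_{t\to\infty}\|\omega(t)\|\le g\delta^*$.

(c) Let $\theta^\circ$ be any secure state with no line at its limit and at least one inverter strictly inside its limits. Then

$$
\pi(\theta^\infty)\le\pi(\theta^\circ)+\alpha\operatorname{osc}(\theta^\circ-\theta^0).
$$

Secure states have bounded angle differences, so the last term tends to zero with $\alpha$, uniformly in $\theta^\circ$.

### C. Time-Varying Loads and Limits

In model (1), a load step appears instantly in $P_i$ under any controller. A guarantee at all times therefore requires a bound on the rate of change. Let

$$
W_0=\max\{\|\omega(0)\|,\ \|2v(0)-\omega(0)\|\},
$$

which is zero at an equilibrium.

**Theorem 2.** Let $\kappa>0$, and let Assumptions 1–2 hold at all times with the same $r$. Suppose that $P_i^{\rm d}$, $\underline P_i-P_i^{\rm d}$, $\overline P_i-P_i^{\rm d}$ and $\overline P_{ij}$ are $\rho$-Lipschitz in time. Suppose also that at each time there is a secure state $\theta^\circ$, with outputs $P^\circ$, such that

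$$
\operatorname{osc}(\theta^\circ-\theta^0)+\max_i|c_i'(P_i^\circ)|/\alpha\le R.\tag{11}
$$

Put $W(t)=g\rho/\kappa+2e^{-\kappa t}(W_0-g\rho/\kappa)_+$. Then Algorithm 1 satisfies, for all $t\ge0$,

$$
\|\omega(t)\|\le W(t),\qquad E(\theta(t))\le\frac{2W(t)+\kappa R}{g}.\tag{12}
$$

In particular, let $0<\delta\le r$, $g\ge8\rho R/\delta^2$, $\kappa=g\delta/(2R)$ and $W_0\le g\rho/\kappa$. Then

$$
\Delta(\theta(t))\le\delta,\qquad\|\omega(t)\|\le2\rho R/\delta\qquad\text{for all }t\ge0.\tag{13}
$$

If the hypotheses hold for limits tightened by $\delta$, and the controllers use those limits, then the true limits are never violated. For constant data, (12) gives exponential frequency restoration at rate $\kappa$.

The same estimate gives an algorithm for the nonconvex feasibility problem.

**Corollary 1.** Let Assumption 1 hold for the AC model (2), and let $0<\delta\le r$. An explicit iteration either returns a state with $\Delta\le\delta$ or certifies that no secure state exists. Its number of steps is polynomial in $n$, $1/\delta$ and the magnitudes of the data, and each step evaluates every line flow once.

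### D. Coordination with a Scheduler

The request (10) can be replaced by the output of another controller. Let $\operatorname{sat}_w$ denote projection onto $[-w,w]$.

**Theorem 3.** Let the data be constant, $\kappa=0$ and $w>0$, and let $\beta_i\ge4gb_i$ at every GFM bus.

(a) Let Assumption 1 hold with $w\le gr$. Suppose that $\theta(0)$ is secure and $|\omega_i(0)|\le w$ at GFM buses. For any measurable requests with $\|a(t)\|\le w$, the law (7) keeps $\Delta(\theta(t))\le w/g$ and $\|\omega(t)\|\le w$ for all $t\ge0$.

(b) Let $a_i=\operatorname{sat}_w\big(g(u_i(t)-F_i)\big)$, where the measurable schedule $u(t)$ converges to the output vector $u^*$ of a secure state $\theta^*$. From every initial state, $\omega(t)\to0$, the angle differences converge to those of $\theta^*$, and $P(t)\to u^*$.

*Remark 3.* If a solver supplies a total-cost optimal dispatch, part (b) attains it and part (a) bounds the overloads along the way. Part (a) also covers a faulty scheduler. Convergence of the schedule is a hypothesis of (b). It cannot be deduced from convexity alone through [3, Theorem 2], because for $\min 0$ subject to $x=0$ those dynamics rotate around the saddle point. □

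## IV. Theoretical Stability Analysis

### A. General Formulation

Consider (8) with a command $v(\theta,t)$ that is continuous and globally Lipschitz in $\theta$. Suppose it has the following properties at each time.

- **(M1)** $v_i$ is nondecreasing in $\theta_j$ for $j\ne i$.
- **(M2)** $v_i+\Lambda_i\theta_i$ is nondecreasing in $\theta_i$.
- **(M3)** $v(\theta+c\mathbf 1)\le v(\theta)-\kappa c\mathbf 1$ for $c\ge0$.

Suppose also that $\Lambda_i\ge\kappa$, and that $\beta_i\ge4\Lambda_i$ at GFM buses.

Algorithm 1 has these properties. By (F1), each of the functions $\ell_i$, $g(\overline P_i-F_i)$, $g(\overline P_{ij}-F_{ij})$ and (10) satisfies (M1), satisfies (M2) with $\Lambda_i-\kappa$, and does not increase under a common upward shift. Maxima and minima preserve these properties, and the leak supplies the rest.

At GFM buses put $\eta_i=\theta_i+2\omega_i/\beta_i$, and let $X=(\theta,\eta)$. Then (8) becomes $\dot X=H(X,t)$, whose GFM components are

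$$
\dot\theta_i=\tfrac{\beta_i}{2}(\eta_i-\theta_i),\qquad
\dot\eta_i=2v_i+\tfrac{\beta_i}{2}(\theta_i-\eta_i).\tag{14}
$$

Let $\Lambda$ be the largest of the numbers $\Lambda_i$ and $\beta_i/2$. Since $\beta_i/2\ge2\Lambda_i$, the map $T(X)=H(X,t)+\Lambda X$ preserves order. By (M3), $T(X+c\mathbf 1)\le T(X)+\Lambda c\mathbf 1$ for $c\ge0$, so $T$ is $\Lambda$-Lipschitz. Also, $\dot\eta_i=2v_i-\omega_i$ gives

$$
\|\omega\|\le\|\dot X\|,\qquad\|v\|\le\|\dot X\|,\qquad\|\dot X(0)\|=W_0.\tag{15}
$$

We use Kamke's comparison principle [19]. If $H$ is Lipschitz and each $H_k$ is nondecreasing in the other coordinates, then $\dot X\le H(X,t)$, $\dot Y\ge H(Y,t)$ and $X(0)\le Y(0)$ imply $X(t)\le Y(t)$.

### B. Key Stability Result

**Theorem 4.** Let $X$ solve (8) with a command $v$ as above.

(a) Let $\tilde X$ solve (8) with a command $\tilde v$ such that $\|v-\tilde v\|\le\varepsilon$ everywhere. Put $D(t)=\|X(t)-\tilde X(t)\|$. Then

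$$
D(t)\le
\begin{cases}
\varepsilon/\kappa+2e^{-\kappa t}\big(D(0)-\varepsilon/\kappa\big)_+,&\kappa>0,\\
D(0)+\varepsilon(t+C_0),&\kappa=0,
\end{cases}
$$

where $C_0=\max_{i\in\mathcal N_{\rm M}}2/\beta_i$, taken as zero if there is no GFM bus.

(b) Let $v$ be time-invariant and $\kappa=0$. Then $\|\dot X(t)\|$ is nonincreasing. If $\|v(\bar\theta)\|\le\varepsilon$ for some $\bar\theta$, then $\lim_{t\to\infty}\|\dot X(t)\|\le\varepsilon$. If this holds with $\varepsilon=0$, then $X(t)$ converges to an equilibrium.

*Proof.* (a) Let $z(t)\ge0$ satisfy $\dot z+\kappa z=\varepsilon$ and $\ddot z\ge0$. Form $Y$ from $\tilde X$ by adding $z$ to each $\theta$-coordinate and $z+2\dot z/\beta_i$ to each $\eta_i$-coordinate. By (M3),

$$
v_i(\tilde\theta+z\mathbf 1)\le\tilde v_i(\tilde\theta)+\varepsilon-\kappa z=\tilde v_i(\tilde\theta)+\dot z.
$$

This gives $\dot Y_k\ge H_k(Y,t)$ in the GFL coordinates. Equality holds in the GFM $\theta$-coordinates. In the $\eta_i$-coordinate, $\dot Y_k-H_k(Y,t)\ge2\ddot z/\beta_i\ge0$.

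For $\kappa=0$, take $z=D(0)+\varepsilon t$. For $\kappa>0$, take $z$ equal to the stated bound. Since $1-2\kappa/\beta_i\ge1/2$, both choices give $Y(0)\ge X(0)$. Hence $X\le Y$. Subtracting the same quantities gives the lower bound.

(b) Apply (a) with $\varepsilon=0$ to $X$ and its time shifts. It follows that $M(t)=\|\dot X(t)\|$ decreases to a limit $M_\infty$, and that

$$
\|X(t+S)-X(t)\|\le\|X(S)-X(0)\|\qquad(t,S\ge0).
$$

The command $v-v(\bar\theta)$ has an equilibrium at $\bar\theta$. So (a) also gives $\|X(S)-X(0)\|\le C+\varepsilon S$, with $C$ independent of $S$.

Fix $S$ and $t$, and choose a coordinate $k$ with $|\dot X_k(t+S)|=M(t+S)$. Suppose this derivative is nonnegative; the other case is symmetric. Since $\dot X+\Lambda X=T(X)$,

$$
|\ddot X_k+\Lambda\dot X_k|\le\Lambda M(t)\quad\text{a.e. on }[t,t+S].
$$

Thus $y(\tau)=M(t)-\dot X_k(\tau)\ge0$ satisfies $\dot y\ge-\Lambda y$. Therefore

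$$
y(\tau)\le e^{\Lambda S}y(t+S)\le e^{\Lambda S}\big(M(t)-M_\infty\big)\quad\text{on }[t,t+S].
$$

Integrating $\dot X_k$ over this interval yields

$$
S\Big[M(t)-e^{\Lambda S}\big(M(t)-M_\infty\big)\Big]\le C+\varepsilon S.
$$

Letting $t\to\infty$ and then $S\to\infty$ gives $M_\infty\le\varepsilon$.

If $\varepsilon=0$, then $X$ is bounded by (a), and each of its limit points is an equilibrium. The distance to any equilibrium is nonincreasing, so $X$ converges. □

### C. Proof of Theorem 1

*Step 1: an approximate equilibrium.* Let $\theta^\circ$ attain $\delta^*$, and put $\varepsilon=g\delta^*$. By (9), $\ell\le\varepsilon\mathbf 1$ and $h\ge-\varepsilon\mathbf 1$ at $\theta^\circ$ and at all its common shifts. Each $\phi_i$ is increasing and onto, so for large $c$,

$$
a(\theta^\circ-c\mathbf 1)\ge0\ge a(\theta^\circ+c\mathbf 1).
$$

The projection satisfies

$$
\min\{h_i,a_i\}\le\operatorname{Proj}_{[\ell_i,h_i]}(a_i)\le\max\{\ell_i,a_i\}.\tag{16}
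$$

Hence $v(\theta^\circ-c\mathbf 1)\ge-\varepsilon\mathbf 1$ and $v(\theta^\circ+c\mathbf 1)\le\varepsilon\mathbf 1$.

Let $\hat v_i=v_i-\operatorname{sat}_\varepsilon(v_i)$. This is a nondecreasing 1-Lipschitz function of $v_i$, so the continuous map $\theta\mapsto\theta+\hat v(\theta)/\Lambda$ preserves order. It therefore sends the box $[\theta^\circ-c\mathbf 1,\theta^\circ+c\mathbf 1]$ into itself. Brouwer's theorem gives a fixed point $\bar\theta$, at which $\|v(\bar\theta)\|\le\varepsilon$.

*Step 2: parts (a) and (b).* By Theorem 4(b), (15) and (9),

$$
\limsup_{t\to\infty}\|\omega(t)\|\le g\delta^*,\qquad\limsup_{t\to\infty}E(\theta(t))\le\delta^*.
$$

If $\delta^*<r$, Lemma 1 gives $\Delta=E$ for large $t$. Since $\Delta\ge\delta^*$ always, part (b) follows. If $\delta^*=0$, the state converges to an equilibrium, which is secure by (9) and Lemma 1.

Conversely, suppose $\omega\to0$. At GFM buses, $\dot\omega_i=\beta_i(v_i-\omega_i)$ is Lipschitz in time because $\dot X$ is bounded. Barbalat's lemma gives $\dot\omega_i\to0$, so $v\to0$ at every bus. Then $E\to0$, and Lemma 1 gives $\delta^*=0$.

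*Step 3: part (c).* Write $\theta=\theta^\infty$. Since $v(\theta)=0$,

$$
a_i>0\ \Rightarrow\ h_i=0,\qquad a_i<0\ \Rightarrow\ \ell_i=0.\tag{17}
$$

Shift $\theta^\circ$ so that $\theta^\circ\le\theta$, with equality on a nonempty set $\mathcal S$. For $i\in\mathcal S$, (F1) gives $F_{ij}(\theta)\le F_{ij}(\theta^\circ)<\overline P_{ij}$ and $F_i(\theta)\le P_i^\circ$. Equality in the last inequality forces all neighbors of $i$ into $\mathcal S$.

We claim that some $i\in\mathcal S$ has both $a_i\le0$ and $P_i^\circ>\underline P_i$. Otherwise, every $i\in\mathcal S$ falls into one of two cases.

- If $P_i^\circ=\underline P_i$, then $F_i(\theta)=P_i^\circ$, because $\theta$ is secure.
- If $a_i>0$, then $h_i=0$. No outgoing line of $i$ is at its limit, so $F_i(\theta)=\overline P_i=P_i^\circ$.

In both cases the neighbors of $i$ lie in $\mathcal S$. By connectivity $\mathcal S=\mathcal N$, and every inverter is at a limit at $\theta^\circ$. This contradicts the choice of $\theta^\circ$.

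For the bus $i$ given by the claim, $\phi_i(-\alpha\vartheta_i)\le P_i^\circ$, so $-\alpha\vartheta_i\le\pi(\theta^\circ)$. For every $j$,

$$
\vartheta_j\ge\theta_j^\circ-\theta_j^0\ge\vartheta_i-\operatorname{osc}(\theta^\circ-\theta^0).
$$

If $P_j>\underline P_j$, then $a_j\ge0$ by (17), so $c_j'(P_j)\le-\alpha\vartheta_j$. Combining these three inequalities proves (c). □

### D. Proofs of Theorem 2 and Corollary 1

*Theorem 2.* The command is $g\rho$-Lipschitz in time. Apply Theorem 4(a) to $X(t)$ and $X(t+s)$ with $\varepsilon=g\rho s$. Dividing by $s$ and letting $s\downarrow0$ gives $\|\dot X(t)\|\le W(t)$. By (15), both $\|\omega\|$ and $\|v\|$ are at most $W(t)$.

Now freeze the time. Put $\bar\pi=\max_i|c_i'(P_i^\circ)|$, and let $\theta^+$ be the common shift of $\theta^\circ$ with $\min_i(\theta_i^+-\theta_i^0)=\bar\pi/\alpha$. At $\theta^+$ we have $a\le0$, $\ell\le0$ and $\vartheta\ge0$. So $v(\theta^+)\le0$ by (16). Also $\theta^+-\theta^0\le R\mathbf 1$ by (11).

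Let $\theta$ be any state. If $c=\max_i(\theta_i-\theta_i^+)$ is positive and is attained at $i$, then (M1) and (M3) give

$$
v_i(\theta)\le v_i(\theta^++c\mathbf 1)\le-\kappa c.
$$

Thus $c\le\|v(\theta)\|/\kappa$. The symmetric argument uses the shift $\theta^-$ with $\max_i(\theta_i^--\theta_i^0)=-\bar\pi/\alpha$. Together they give $\|\vartheta\|\le R+\|v\|/\kappa$. By (9),

$$
gE(\theta)\le2\|v(\theta)\|+\kappa R.\tag{18}
$$

This proves (12). With the parameters chosen for (13), $W=g\rho/\kappa=2\rho R/\delta$ and

$$
E\le\frac{4\rho R}{g\delta}+\frac\delta2\le\delta.
$$

Lemma 1 completes the proof. □

*Corollary 1.* Take $g=\alpha=1$, $c_i(P)=P^2/2$ and $\theta^0=0$. Every secure state satisfies (11) with

$$
R=n\pi/2+\max_i\max\{|\underline P_i|,|\overline P_i|\}.
$$

Put $\kappa=\delta/(2R)$ and $\Lambda'=\max_i\Lambda_i$. By (M1)–(M3), the iteration $\theta\leftarrow\theta+v(\theta)/\Lambda'$ is a contraction with factor $1-\kappa/\Lambda'$. Started at zero, it reaches $\|v\|\le\delta/4$ within

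$$
\big\lceil(\Lambda'/\kappa)\ln(1+4\|v(0)\|/\delta)\big\rceil
$$

steps. If a secure state exists, (18) and Lemma 1 then give $\Delta\le\delta$. So $\Delta>\delta$ at that step certifies that none exists. □

### E. Proof of Theorem 3

(a) Let $Z(t)$ be the maximum of $w$ and the following quantities:

- $-h_i$ and $\ell_i$, at GFL buses;
- $|\omega_i|$, $\omega_i-2h_i$ and $2\ell_i-\omega_i$, at GFM buses.

Then $h_i\ge-Z$ and $\ell_i\le Z$ at every bus. Hence $gE\le Z$. By (16), also $\|v\|\le Z$ and $\|\omega\|\le Z$.

The functions $h_i$ and $\ell_i$ are invariant under common shifts, and they satisfy (M1) and (M2) with constant $gb_i$. Adding $Z$ to every velocity makes all velocities nonnegative, and subtracting $Z$ makes them nonpositive. So, almost everywhere,

$$
\dot h_i\ge-gb_i(\omega_i+Z),\qquad\dot\ell_i\le gb_i(Z-\omega_i).\tag{19}
$$

The function $Z$ is locally Lipschitz. For almost every $t$, its derivative equals that of any term attaining the maximum. The constant $w$ has derivative zero, and the other cases are as follows.

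- At a GFL bus, $-h_i=Z$ forces $\omega_i=-Z$, so $\dot h_i\ge0$. Likewise $\ell_i=Z$ forces $\omega_i=Z$, so $\dot\ell_i\le0$.
- At a GFM bus with $|\omega_i|=Z$, the derivative of $|\omega_i|$ is nonpositive because $|v_i|\le Z$.
- If $\omega_i-2h_i=Z$, then $v_i\le h_i$ and (19) bound its derivative by $(2gb_i-\beta_i/2)(\omega_i+Z)\le0$.
- If $2\ell_i-\omega_i=Z$, then $v_i\ge\ell_i$ and (19) bound its derivative by $(2gb_i-\beta_i/2)(Z-\omega_i)\le0$.

Thus $Z$ is nonincreasing from any initial state. Under the hypotheses of (a), $Z(0)=w$, and Lemma 1 gives the claim.

(b) First take $u\equiv u^*$. The command satisfies (M1)–(M3) with $\Lambda_i=gb_i$ and $\kappa=0$. It is invariant under common shifts and vanishes at $\theta^*$. By Theorem 4(b), every solution converges to an equilibrium $\theta$.

By (17), each bus has either $F_i(\theta)\le u_i^*$ or $F_i(\theta)=\underline P_i\le u_i^*$. At a bus maximizing $\theta_i-\theta_i^*$, (F1) gives $F_i(\theta)\ge u_i^*$, with equality only if all its neighbors are maximizers too. By connectivity, $\theta-\theta^*$ is constant.

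Let $\Phi_t$ be the flow for $u\equiv u^*$, let $X^*$ be the rest state at $\theta^*$, and put

$$
d(X)=\min_c\|X-X^*-c\mathbf 1\|.
$$

By Theorem 4(a) and the preceding paragraph, $d(\Phi_tX)$ decreases to zero. By Dini's theorem, the convergence is uniform on sets where $d$ is bounded.

For the actual schedule, $Z$ is bounded by the proof of (a). Hence $\omega$ and all $F_i$ are bounded. So are the angle differences. Indeed, if $\theta_i$ is within a bounded distance of $\max_k\theta_k$, then all $F_{ij}$ are bounded below, and therefore also above. By (F1), the neighbors of $i$ are then within a bounded distance of the maximum as well, and connectivity finishes the induction. Thus $d(X(t))$ is bounded.

Given $\varepsilon>0$, choose $S$ with $d(\Phi_SX(t))\le\varepsilon$ for all $t$. Since $u(t)\to u^*$, Grönwall's inequality gives $\|X(t+S)-\Phi_SX(t)\|\to0$. Hence $d(X(t))\to0$. It follows that $P\to u^*$, $v\to0$ and $\omega\to0$. □

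## V. Analytical Examples

We report no simulations. Two examples show which parts of the results cannot be improved.

### A. Frequency Deviation under Moving Loads

**Proposition 1.** For all $\rho,\delta>0$ and $0<R\le1/2$, there are data satisfying Assumption 1 with $r=\delta$, the rate bound $\rho$ and (11), with the following property. Every trajectory with $\Delta\le\delta$ at all times has $\sup_t\|\omega(t)\|\ge\rho R/(9\delta)$. This includes trajectories produced by a centralized controller that knows the future.

*Proof.* Join two buses at unit voltage by a lossless line with $\gamma=R$, $\hat\gamma=1$ and $B\sin R=2\delta$. Let $\underline P_i=\overline P_i=0$, $c_i'(0)=0$ and $\theta^0=0$. Let $P_2^{\rm d}=-P_1^{\rm d}$ be a triangular wave between $\pm2\delta$ with slopes $\pm\rho$. These data satisfy the hypotheses.

Within time $4\delta/\rho$, the flow must move from at most $-\delta$ to at least $\delta$. So $\theta_1-\theta_2$ must change by at least $2\delta/B=\sin R$. At some time, one bus therefore has

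$$
|\omega_i|\ge\frac{\rho\sin R}{8\delta}\ge\frac{\rho R}{9\delta}.\qquad\square
$$

Thus the frequency bound in (13) is within a factor 18 of the best worst-case bound in this range of $R$.

### B. Networks without Local Reserve

**Proposition 2.** On a four-bus DC network there are two load patterns, each admitting a secure state, with the following property. Take any deterministic causal controllers that use only their own bus's data, give a unique closed-loop trajectory, and keep the inverter limits at all times. In at least one pattern, a line is overloaded by at least $1/2$ at arbitrarily late times.

*Proof.* Take the path $1$–$2$–$3$–$4$ with unit susceptances and line limits $2,\ 1/2,\ 2$. Buses 1 and 4 have no load and power limits $\pm2$. Buses 2 and 3 have $\underline P_i=\overline P_i=0$ and loads $-s$ and $s$, where $s=\pm1$. Start at rest with $P_{12}=0$.

The inverter limits force $P_{23}=P_{12}+s$ and $P_{34}=P_{12}$. The state with $P_{12}=-s$ is secure. Moreover, $3\dot P_{12}=\omega_1-\omega_4$ for both signs of $s$. The end buses therefore observe identical signals, and $P_{12}(t)$ is the same in both patterns. At every time, one of $|P_{12}\pm1|$ is at least 1. □

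*Remark 4.* Without Assumption 1, Step 1 and Theorem 4(b) still apply. For DC flows, if a secure state exists, Algorithm 1 with $\kappa=0$ therefore still restores frequency and converges to a state with $E=0$. All inverter limits hold there, and a line can remain overloaded only if its sending inverter is at its minimum output. □

## VI. Conclusion

With fixed voltages, sufficiently fast inverters at every bus and a local reserve condition, line limits need neither communication nor a linearized network. A projection onto a locally measured interval finds a secure operating point of a lossy meshed AC network whenever one exists. With a leak term and sufficient gain, it tracks feasible moving limits within a prescribed tolerance.

The local law nearly minimizes the largest marginal cost, not the total cost. Under congestion it may make a sending bus absorb power that a coordinated dispatch would not have generated, so total-cost optimality still requires a scheduler. Voltage dynamics, electromagnetic transients and underdamped synchronous machines are outside the analysis.

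## Appendix

### A. Proof of Lemma 1

Put $e=E(\theta)\le r$. The inverter terms of $\Delta$ are at most $e$ by the definition of $E$. Suppose that $F_{ij}>\overline P_{ij}+e$ for some $ij$, and choose such a pair with $\theta_i$ as large as possible. Since $\min\{F_{ij}-\overline P_{ij},F_i-\underline P_i\}\le e$, we have

$$
F_i\le\underline P_i+e.\tag{20}
$$

Let $k\ne j$ be another neighbor of $i$. We claim that $F_{ik}\ge p_{ik}(-\gamma_{ik})-e$. If $\theta_k-\theta_i\le\gamma_{ik}$, this follows from (F1). Otherwise $\theta_k>\theta_i$, so $F_{ki}\le\overline P_{ki}+e$ by the choice of $i$. In that case (F2) gives

$$
F_{ik}+F_{ki}\ge p_{ik}(-\gamma_{ik})+\overline P_{ki},
$$

which proves the claim. Summing over the neighbors and using (5),

$$
F_i>P_i^{\rm d}+\overline P_{ij}+e+\sum_{k\ne j}\big(p_{ik}(-\gamma_{ik})-e\big)\ge\underline P_i+e.
$$

This contradicts (20). Hence $\Delta\le e$, and (9) gives equality. □
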